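# An Optimal Control Approach to Agnostic Learning of Branching Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to fit an ordered branching program of length $n$ and width $w$ to arbitrary labels, using membership queries under a product distribution. We treat the transition maps as open-loop controls shared by all inputs, lift the problem to a deterministic Markov decision process, and solve a quantized version by dynamic programming. The algorithm returns a program of width $w$ whose error is within $\varepsilon$ of the best possible. For a fixed alphabet, it makes $\mathrm{poly}(n,w,1/\varepsilon)$ queries and runs in time $C(w,\varepsilon)\,n^{O(1)}$, with an absolute constant in the exponent. Proper agnostic learning of this class is therefore fixed-parameter tractable. The main new ingredient is a quantizer whose errors accumulate only polylogarithmically in the horizon. When the hypothesis need not be a program, the running time becomes $\mathrm{poly}(n,w,1/\varepsilon)$. As a consequence, halfspaces are agnostically learnable with queries in time $\mathrm{poly}(n,1/\varepsilon)$ under the uniform and Gaussian distributions.

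## 1 Introduction

An ordered branching program reads its input one symbol at a time and keeps one of $w$ memory states, with a different transition map at each step. These programs are the layered form of the ordered binary decision diagrams of Bryant (1986), and they are the standard model of a one-pass computation with bounded memory. They compute parities and regular languages exactly, and they approximate every halfspace.

The classical learning algorithms for this class require labels that a small program produces exactly. The classical noise-tolerant query algorithms instead search for large Fourier coefficients. Yet a program of width four computes the inner product modulo two, whose coefficients all have magnitude $2^{-n/2}$. This leaves the following question. *Given query access to arbitrary labels, can one find, in polynomial time, a program of bounded width that is nearly as accurate as the best one?*

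In this paper, we answer the question affirmatively, starting from the method that Akman, Saldi and Yüksel (2026) developed for Transformers. They regard layer weights as actions shared by an ensemble of inputs and lift the ensemble to a deterministic measure-valued process. They then quantize this process, apply dynamic programming, and read off fixed weights from the optimal trajectory. A branching program has the same structure, with transition maps in place of weights.

Two obstacles appear in our setting. The first is that the lifted state has exponentially many coordinates. We reduce it, using queries, to $O(w^2/\varepsilon^2)$ coordinates. The second is that the horizon equals the input length. On a uniform grid the quantization errors of the $n$ steps add up, which leads to running time $n^{O(w^2/\varepsilon^2)}$.

To remove $w$ and $\varepsilon$ from this exponent, we run the dynamic program over a binary tree of time intervals and adapt the quantizer to each interval. Part of the resulting error is paid for by two telescoping sums, one for the state and one for the costate. The rest is a relative perturbation of transition probabilities, to which narrow programs are known to be insensitive.

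### 1.1 Related Work

To the best of our knowledge, no polynomial-time agnostic query learner was known for any width $w\ge4$, even for constant $\varepsilon$, uniform inputs and unrestricted hypotheses.

**Learning branching programs.** Building on Angluin (1987), Gavaldà and Guijarro (1995) and Beimel et al. (2000) learn ordered programs exactly from noiseless membership and equivalence queries. Gopalan, Klivans and Meka (2012) learn targets that have small prefix covers, a structured form of closeness to a program which arbitrary label noise destroys. From random examples alone, agnostic learning at width two already contains learning parities with noise.

**Agnostic learning with queries.** Under the uniform distribution, parities and decision trees are agnostically learnable by Fourier methods (Goldreich and Levin, 1989; Kushilevitz and Mansour, 1993; Gopalan, Kalai and Klivans, 2008). For halfspaces, Kalai et al. (2008) obtain time $n^{\mathrm{poly}(1/\varepsilon)}$ without queries. For Gaussian inputs, Diakonikolas et al. (2024) give a proper query learner whose time is polynomial in $n$ and exponential in $\mathrm{poly}(1/\varepsilon)$. The boosting step of Section 5 is a version of those of Kalai and Kanade (2009) and Feldman (2010).

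**Tensor trains and matrix product states.** Our reduction of the state space follows the sequential spectral truncation of Oseledets (2011). Bakshi et al. (2025) use such a truncation for improper agnostic tomography of matrix product states. We combine it with the estimator of Kushilevitz and Mansour and the shrinkage rule of Liberty (2013). We also recall, but could not consult, a 2026 preprint on proper agnostic learning of matrix product states. As we remember it, it compresses the target with an error independent of $n$ and runs in polynomial time for fixed parameters. We claim no priority for that compression idea. Grid-based dynamic programming for such states, with a parameter-dependent exponent, is due to Aharonov, Arad and Irani (2010) and Schuch and Cirac (2010).

**Lifting and sensitivity.** The reduction of sequential design to deterministic control of distributions goes back to Witsenhausen (1973). Our quantizer uses barycentric spanners (Awerbuch and Kleinberg, 2008). Its analysis uses the level-one Fourier bound for narrow programs (Steinke, Vadhan and Wan, 2017; Chattopadhyay et al., 2018), which is the only nonelementary result that we quote.

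### 1.2 Contributions

(i) **A lifted model of dimension independent of the horizon.** Polynomially many queries yield a deterministic control system that predicts the accuracy of every width-$w$ program (Theorem 3).

(ii) **Fixed-parameter proper agnostic learning.** We construct a quantizer that can be applied to all time intervals at once (Proposition 6). It gives our main result, a proper learner with running time $C(w,\varepsilon)n^{O(1)}$ (Theorem 7). Making $C$ polynomial is NP-hard (Proposition 8).

(iii) **Fully polynomial improper learning.** With unrestricted hypotheses, the running time is polynomial in all parameters (Theorem 9). The same holds for functions of a constant number of halfspaces (Corollary 10).

### 1.3 Conventions and Notation

Throughout, $n\ge4$, $w\ge2$ and $\varepsilon\in(0,1)$, and logarithms are in base two. Running times count queries, comparisons and arithmetic operations on real numbers. Square roots and spectral decompositions are available at polynomial cost.

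| Symbol | Meaning |
|---|---|
| $[w]$ | $\{1,\dots,w\}$ |
| $\Sigma$ | an alphabet with $q\ge2$ letters |
| $\mu=\mu_1\otimes\dots\otimes\mu_n$ | a known product distribution on $\Sigma^n$ with full support |
| $\langle f,g\rangle$, $\lVert f\rVert_p$ | inner product and norms with respect to $\mu$ |
| $\lVert v\rVert$, $e_i$ | Euclidean norm and standard basis vectors |
| $\preceq$, $\le$ | semidefinite order and entrywise order of matrices |

## 2 The Optimal Control Formulation of Branching Programs

### 2.1 Programs as controlled particle systems

Let $\mathbb U$ be the set of maps $[w]\times\Sigma\to[w]$, which we call *actions*.

**Definition 1.** The program with actions $(U_1,\dots,U_n)\in\mathbb U^n$ processes $x\in\Sigma^n$ by
$$S_0=1,\qquad S_t=U_t(S_{t-1},x_t),$$
and outputs $g(x)=o_{S_n}$, where $o=(1,-1,\dots,-1)^\top\in\mathbb R^w$. We write $\mathcal B_w$ for the class of these functions.

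Any other output rule can be absorbed into $U_n$. Each input is a particle, and all particles receive the same actions.

### 2.2 Information structure and optimality criterion

A query at $x$ returns a label $Y\in\{-1,1\}$ with mean $f(x)$, independently of earlier queries. The function $f:\Sigma^n\to[-1,1]$ is arbitrary. In particular, it may be an adversarially chosen Boolean function. The error of $h:\Sigma^n\to\{-1,1\}$ is
$$\mathrm{err}(h):=\mathbb P(h(x)\ne Y)=\tfrac12(1-\langle f,h\rangle),\qquad x\sim\mu .$$
Put $\mathrm{opt}_w:=\min_{g\in\mathcal B_w}\mathrm{err}(g)$. The proper agnostic learning problem is to
$$\text{find } g\in\mathcal B_w \text{ such that } \mathrm{err}(g)\le \mathrm{opt}_w+\varepsilon. \tag{OP}$$

## 3 Lifted Dynamics and a Finite-Dimensional MDP

### 3.1 The lifted system and its reduction

Lift the ensemble at time $t$ to the label-weighted law of the memory state and the unread input $y$. Its density is
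$$(j,y)\mapsto\mathbb E\big[\mathbf 1\{S_t=j\}f(x_{\le t},y)\big].$$
This object evolves deterministically under the shared actions, and at time $n$ it determines $\langle f,g\rangle$. We replace its dependence on $y$ by $k$ coordinates.

**Definition 2.** A *reduced model* of dimension $k$ consists of a row vector $\varphi_0\in\mathbb R^k$ with $\|\varphi_0\|\le1$ and maps $A_t:\Sigma\to\mathbb R^{k\times k}$ with $\mathbb E[A_t(x_t)A_t(x_t)^\top]\preceq\mathrm{Id}$. For an interval $I\subseteq[n]$, let $A_I$ be the ordered product of the matrices $A_t(x_t)$, $t\in I$. We set
$$\psi_t:=A_{t+1}\cdots A_ne_1,\qquad \tilde f:=\varphi_0\psi_0,\qquad V(g):=\langle\tilde f,g\rangle .$$

**Theorem 3.** *Let $k\ge1$ and $\rho\in(0,1)$, and allow labels in $[-1,1]$. In time $\mathrm{poly}(n,q,k,1/\rho)$ one can compute a reduced model of dimension $k$ such that, with probability at least $1-\rho$,*
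$$\|\varphi_0^\top-\mathbb E[f\psi_0]\|\le\frac1{2\sqrt k}\qquad\text{and}\qquad|\langle f,g\rangle-V(g)|\le2\sqrt{\frac wk}\quad\text{for all }g\in\mathcal B_w .$$

*Proof.* See Appendix B.1.

### 3.2 Dynamic programming and open-loop design

In a reduced model, the lifted state is the $w\times k$ matrix with rows $M_t(j)=\mathbb E[\mathbf 1\{S_t=j\}\varphi_0A_1\cdots A_t]$. It satisfies
$$M_t(j')=\sum_{(j,a):\,U_t(j,a)=j'}\mu_t(a)\,M_{t-1}(j)A_t(a),\qquad V(g)=\sum_jo_jM_n(j)e_1. \tag{1}$$
This is a deterministic Markov decision process with a terminal reward. As in Akman et al. (2026), a feedback policy for it generates a single sequence of actions, and that sequence is a program. A uniform grid gives a first bound.

**Proposition 4.** *Given a reduced model with $k\ge w$, a program with $V(g)\ge\max_{\mathcal B_w}V-\varepsilon$ can be computed in time $w^{wq}(nk/\varepsilon)^{O(wk)}$.*

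*Proof.* See Appendix B.2.

## 4 Quantized Training Scheme for Branching Programs

A *segment* on an interval $I$ is a sequence of actions $s=(U_t)_{t\in I}$. We write $s(j,x)$ for the state reached from $j$ after reading $x\in\Sigma^I$. We now quantize segments, using only polylogarithmically many cells for each interval.

Let $\Gamma:=(c_0\log n)^w$, with $c_0$ the absolute constant of Theorem 12, and put
$$\Lambda:=\lceil\log n\rceil,\quad \varepsilon_1:=\frac\varepsilon\Lambda,\quad \zeta:=\frac{\varepsilon_1}{16n},\quad \eta:=\frac{\varepsilon_1^2}{52^2k^3},\quad\delta:=\frac{\varepsilon_1\eta}{4\Gamma}. \tag{2}$$

Fix an interval $I$ and a nonempty set $\mathcal C_I$ of candidate segments on it. Write $A=A_I(x)$. For $s\in\mathcal C_I$ and $j\in[w]$, define
$$D_{s,j}:=\mathbb E\Big[\big(A-\mathbb E[A\mid s(j,x)]\big)\big(A-\mathbb E[A\mid s(j,x)]\big)^\top\Big]+\frac1n\mathrm{Id}.$$
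This matrix measures how much of $A$ the segment forgets.

Among all rows of all the matrices $D_{s,j}^{-1/2}$, choose $b_1,\dots,b_k$ with the largest absolute determinant. Say that $b_i$ comes from the pair $(s_i,j_i)$. Define the *tag* and the *residuals* of $x\in\Sigma^I$ by
$$c(x):=\big(s_1(j_1,x),\dots,s_k(j_k,x)\big)\in[w]^k,\qquad r_i(x):=b_i\big(A-\mathbb E[A\mid c(x)]\big).$$
These are common to all candidates on $I$. Tags of probability zero are ignored.

**Definition 5.** For $s\in\mathcal C_I$, define the stochastic matrices
$$K^s_{jj'}(x):=(1-\zeta)\mathbf 1\{s(j,x)=j'\}+\frac\zeta w,\qquad L^s(c):=\mathbb E[K^s\mid c].$$
Obtain $\hat L^s(c)$ by rounding each entry of $L^s(c)$ down to an integer power of $1+\delta$. For $i\in[k]$ and $j\in[w]$, let
$$Z^s_{ij}:=\bigg(\sqrt{\frac{\mathbb P(c)}{\hat L^s_{jj'}(c)}}\;\mathbb E[K^s_{jj'}r_i\mid c]\bigg)_{c,j'},$$
a vector with at most $d:=kw^{k+1}$ coordinates. The *signature* of $s$ consists of $\hat L^s$ and of all coordinates of the $Z^s_{ij}$, rounded down to multiples of $\delta/\sqrt d$.

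The next statement is the core of the paper. It allows up to $n$ segments to be exchanged simultaneously, although $1/\delta$ is only polylogarithmic in $n$.

**Proposition 6.** *Partition $[n]$ into consecutive intervals $I_1,\dots,I_m$. For each $\ell$, let $s_\ell,s'_\ell\in\mathcal C_{I_\ell}$ have the same signature. Then the concatenated programs satisfy*
$$|V(s_1\cdots s_m)-V(s'_1\cdots s'_m)|\le\varepsilon_1 .$$

*Proof.* See Appendix C.1.

**Algorithm 1 (Quantized dynamic programming over intervals).**

1. Apply Theorem 3 with $k=\lceil16w/\varepsilon^2\rceil$ and $\rho=1/10$.
2. Partition $[n]$ into singletons, and give each singleton the list $\mathbb U$.
3. Repeat $\Lambda$ times:
   - Merge the intervals in consecutive pairs. For a merged interval $I$, let $\mathcal C_I$ consist of all concatenations from the two lists. An unpaired interval uses its own list as $\mathcal C_I$.
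   - Form the new list of $I$ by keeping one member of $\mathcal C_I$ for each signature that occurs.
4. Output the member of the list of $[n]$ that maximizes $V$.

**Theorem 7.** *Algorithm 1 solves (OP) with probability at least $9/10$. It makes $\mathrm{poly}(n,q,w,1/\varepsilon)$ queries and runs in time*
$$\mathrm{poly}(n,q,w,1/\varepsilon)+n(\log n)^{\kappa},\qquad\kappa=q\,w^{O(w/\varepsilon^2)}.$$
*The second term is at most $\kappa^\kappa n^2$.*

*Proof.* See Appendix C.2.

A standard type of coloring reduction shows that a fully polynomial bound should not be expected.

**Proposition 8.** *A randomized algorithm that solves (OP) for the uniform distribution on $\{0,1\}^n$ in time $\mathrm{poly}(n,w,1/\varepsilon)$ yields a randomized polynomial-time algorithm for graph $3$-coloring.*

*Proof.* See Appendix C.3.

## 5 Fully Polynomial Learning with Unrestricted Hypotheses

The hardness in Proposition 8 comes from the requirement that the output lie in $\mathcal B_w$. Without it, the reduced model alone suffices.

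**Theorem 9.** *In time $\mathrm{poly}(n,q,w,1/\varepsilon)$ one can compute a hypothesis $h$, evaluable within the same time bound, such that $\mathrm{err}(h)\le\mathrm{opt}_w+\varepsilon$ with probability at least $9/10$.*

*Proof.* See Appendix D.1.

A halfspace on $\Sigma^n$ is a function $\mathrm{sgn}(a_0+\sum_ta_t(x_t))$, with arbitrary $a_0\in\mathbb R$ and $a_t:\Sigma\to\mathbb R$. We set $\mathrm{sgn}(0)=1$.

**Corollary 10.** *Let $\mathcal H_R$ be the class of all Boolean functions of $R$ halfspaces. With probability at least $9/10$, a hypothesis with $\mathrm{err}(h)\le\inf_{\mathcal H_R}\mathrm{err}+\varepsilon$ can be computed from queries in time $\mathrm{poly}(q)(Rn/\varepsilon)^{O(R)}$. For ordinary halfspaces under the standard Gaussian distribution on $\mathbb R^n$, time $(Rn/\varepsilon)^{O(R)}$ suffices.*

*Proof.* See Appendix D.2.

## 6 Conclusion

We formulated agnostic learning of branching programs as an ensemble control problem and reduced its lifted state to a dimension independent of the input length. Dynamic programming over intervals, with an adapted quantizer, then gave a fixed-parameter proper learner. The reduced model also gave fully polynomial improper learners for programs and for halfspaces.

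### 6.1 Limitations

*Dependence on the parameters.* The factor $\kappa^\kappa$ is doubly exponential in $w/\varepsilon^2$, up to a logarithm. We do not know whether time $2^{\mathrm{poly}(w/\varepsilon)}n^{O(1)}$ is attainable.

*Model.* The variable order is given, the input distribution is a known product, and the learner uses membership queries. We count operations on real numbers and do not analyze bit complexity.

## Appendix A. Auxiliary Results

**Lemma 11.** *In a reduced model, $\mathbb E\|vA_I\|^2\le\|v\|^2$ for every interval $I$ and row vector $v$. Moreover, $\|\tilde f\|_1\le\|\tilde f\|_2\le\|\varphi_0\|$, and $\|\mathbb E[\psi_th]\|\le\|h\|_2$ for every function $h$.*

*Proof.* The first claim follows by integrating out the independent factors of $A_I$ from right to left. It gives $\mathbb E(v\psi_t)^2\le\|v\|^2$. The other claims follow by the Cauchy–Schwarz inequality. ∎

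**Theorem 12** (level-one case of the Fourier bound of Chattopadhyay et al., 2018). *There is an absolute constant $c_0\ge1$ with the following property. If $G:\{-1,1\}^m\to\{-1,1\}$, with $m\le n$, is computed by an ordered program of width $w$, and $z$ is uniform, then*
$$\sum_{\ell=1}^m|\mathbb E[G(z)z_\ell]|\le(c_0\log n)^w=\Gamma .$$

**Lemma 13.** *Let $K_1,\dots,K_m$, with $m\le n$, be stochastic $w\times w$ matrices. Let $H_\ell$ have zero row sums and satisfy $|H_\ell|\le aK_\ell$. Then*
$$\Big|\sum_\ell e_1^\top K_1\cdots K_{\ell-1}H_\ell K_{\ell+1}\cdots K_mo\Big|\le a\Gamma .$$

*Proof.* We may assume $a>0$. The matrices $K_\ell\pm H_\ell/a$ are stochastic, so each is a mixture of deterministic transition matrices. Drawing these independently shows that
$$G(z):=e_1^\top\prod_\ell(K_\ell+z_\ell H_\ell/a)\,o$$
is a mixture of width-$w$ programs. The sum in the statement equals $a\sum_\ell\mathbb E[G(z)z_\ell]$, so Theorem 12 applies. ∎

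**Lemma 14.** *In the setting of Definition 5, the following hold.*

(a) *$\mathbb E[r_i\mid c]=0$, $\mathbb E\|r_i\|^2\le1$ and $\|Z^s_{ij}\|^2\le2$.*

(b) *Every row vector has a unique expansion $v=\sum_ia_ib_i$, and $(\sum_i|a_i|)^2\le k^3\,vD_{s,j}v^\top$ for all $s\in\mathcal C_I$ and $j\in[w]$.*

*Proof.* (a) The first identity holds by definition. Since $c(x)$ determines $s_i(j_i,x)$, we have $\mathbb E\|r_i\|^2\le b_iD_{s_i,j_i}b_i^\top=1$. By the Cauchy–Schwarz inequality,
$$\|\mathbb E[K^s_{jj'}r_i\mid c]\|^2\le L^s_{jj'}(c)\,\mathbb E\big[K^s_{jj'}\|r_i\|^2\mid c\big].$$
Use $L^s\le2\hat L^s$, sum over $j'$, and average over $c$.

(b) The rows of any one matrix $D_{s,j}^{-1/2}$ form a basis, so the maximal determinant is nonzero. The identity $v=(vD_{s,j}^{1/2})D_{s,j}^{-1/2}$ expands $v$ in those rows, with coefficients of $\ell_1$-norm at most $(k\,vD_{s,j}v^\top)^{1/2}$. By Cramer's rule and maximality, each such row is a combination of the $b_i$ with coefficients in $[-1,1]$. Hence $|a_i|\le(k\,vD_{s,j}v^\top)^{1/2}$ for every $i$. ∎

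We extend $V$ to randomized programs. For a partition of $[n]$ into consecutive intervals $I_1,\dots,I_m$ and matrix-valued maps $K_\ell:\Sigma^{I_\ell}\to\mathbb R^{w\times w}$, put
$$V(K):=\mathbb E\big[\tilde f(x)\;e_1^\top K_1(x_{I_1})\cdots K_m(x_{I_m})\,o\big].$$

**Lemma 15.** *Let each $I_\ell$ carry a candidate set, with its tag and residuals. Let $K_\ell(x)$ be stochastic, let $H_\ell(x)$ have zero row sums, and let $\hat L_\ell(c)$ have positive entries. Suppose that $\theta>0$ and $\alpha,\beta\ge0$ are such that, on every interval (we omit the index $\ell$):*

1. *some candidate $s$ satisfies $K_{j,s(j,x)}(x)\ge1/4$ for all $j$ and $x$;*
2. *$K(x)\ge\theta\hat L(c(x))$ for all $x$;*
3. *$|\mathbb E[H\mid c]|\le\alpha\hat L(c)$ for all $c$;*
4. *$\sum_{c,j'}\mathbb P(c)\,\|\mathbb E[H_{jj'}r_i\mid c]\|^2/\hat L_{jj'}(c)\le\beta^2$ for all $i$ and $j$.*

*Then the derivative of $V$ at $K$ in the direction $H$ has absolute value at most*
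$$\frac{\alpha\Gamma}\theta+\beta\sqrt{\frac{5k^3}\theta}.$$

*Proof.* The derivative is linear in $H$. Write $H_\ell=\bar H_\ell+H^\circ_\ell$, where $\bar H_\ell:=\mathbb E[H_\ell\mid c]$.

**Step 1: the direction $\bar H$.** Conditions 2 and 3 give $|\bar H_\ell|\le(\alpha/\theta)K_\ell$ at every input. Apply Lemma 13 for each fixed $x$, and use $\|\tilde f\|_1\le1$. This direction contributes at most $\alpha\Gamma/\theta$.

**Step 2: the direction $H^\circ$.** Run the randomized program. That is, let $S_0=1$ and draw $S_\ell$ from row $S_{\ell-1}$ of $K_\ell(x_{I_\ell})$. Define
$$p_\ell(j):=\mathbb P(S_\ell=j),\qquad v_\ell(j):=\mathbb E[\varphi_0A_{I_1}\cdots A_{I_\ell}\mid S_\ell=j],$$
with $v_\ell(j):=0$ if $p_\ell(j)=0$. Also define
$$g_\ell(j):=e_j^\top K_{\ell+1}\cdots K_mo,\qquad\lambda_\ell(j):=\mathbb E[\psi_{\max I_\ell}\,g_\ell(j)].$$
Here $g_\ell(j)$ is a $[-1,1]$-valued function of the coordinates after $I_\ell$. By independence of the intervals, the derivative in the direction $H^\circ$ equals $\sum_{\ell,j}p_{\ell-1}(j)T_{\ell j}$, where
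$$T_{\ell j}:=\sum_{j'}\mathbb E\big[H^\circ_{\ell,jj'}\,v_{\ell-1}(j)A_{I_\ell}\big]\lambda_\ell(j').$$

Expand $v_{\ell-1}(j)=\sum_ia_ib_i$ in the basis of $I_\ell$, and put $N_{\ell j}:=\sum_i|a_i|$. Conditional expectation is self-adjoint, so $\mathbb E[H^\circ_{\ell,jj'}b_iA_{I_\ell}]=\mathbb E[H_{\ell,jj'}r_i]$. The rows of $H_\ell$ sum to zero, so for arbitrary vectors $u_c$,
$$T_{\ell j}=\sum_ia_i\sum_{c,j'}\mathbb P(c)\,\mathbb E[H_{\ell,jj'}r_i\mid c]\,\big(\lambda_\ell(j')-u_c\big).$$
Condition 4 and the Cauchy–Schwarz inequality give
$$|T_{\ell j}|\le\beta N_{\ell j}\sigma_{\ell j},\qquad\sigma_{\ell j}^2:=\sum_c\mathbb P(c)\min_u\sum_{j'}\hat L_{\ell,jj'}(c)\|\lambda_\ell(j')-u\|^2. \tag{3}$$

**Step 3: the state sum.** Let $\mathcal E_\ell:=\mathbb E\|v_\ell(S_\ell)\|^2$ and $W_\ell:=v_{\ell-1}(S_{\ell-1})A_{I_\ell}$. Given $S_{\ell-1}$, the earlier coordinates are independent of $(x_{I_\ell},S_\ell)$. Hence $v_\ell(S_\ell)=\mathbb E[W_\ell\mid S_\ell]$, and Lemma 11 yields
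$$\mathbb E\|W_\ell-v_\ell(S_\ell)\|^2=\mathbb E\|W_\ell\|^2-\mathcal E_\ell\le\mathcal E_{\ell-1}-\mathcal E_\ell .$$
In particular, $\mathcal E_\ell\le\mathcal E_0\le1$.

Let $s$ be the candidate in condition 1, and write $v=v_{\ell-1}(j)$. Conditional means minimize squared error, so
$$vD_{s,j}v^\top-\frac{\|v\|^2}n\le\mathbb E\|vA_{I_\ell}-v_\ell(s(j,x))\|^2\le4\,\mathbb E\sum_{j'}K_{\ell,jj'}\|vA_{I_\ell}-v_\ell(j')\|^2 .$$
Average over $j$, sum over $\ell$, and use Lemma 14(b) together with $m\le n$. This gives
$$\sum_{\ell,j}p_{\ell-1}(j)N_{\ell j}^2\le k^3\sum_\ell\Big(4(\mathcal E_{\ell-1}-\mathcal E_\ell)+\frac1n\Big)\le5k^3. \tag{4}$$

**Step 4: the costate sum.** Fix $x_{I_\ell}$ with tag $c$, and take $u=\sum_{j'}K_{\ell,jj'}(x_{I_\ell})\lambda_\ell(j')$. By condition 2 and Lemma 11, the minimum in (3) is at most
$$\frac1\theta\sum_{j'}K_{\ell,jj'}(x_{I_\ell})\;\mathbb E\big[(g_\ell(j')-g_{\ell-1}(j))^2\mid x_{I_\ell}\big].$$
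Now average over $x_{I_\ell}$ and $j$. The state $S_{\ell-1}$ is independent of the coordinates in $I_\ell,\dots,I_m$, so
$$\sum_{\ell,j}p_{\ell-1}(j)\sigma_{\ell j}^2\le\frac1\theta\sum_\ell\mathbb E\big(g_\ell(S_\ell)-g_{\ell-1}(S_{\ell-1})\big)^2\le\frac1\theta. \tag{5}$$
The last inequality holds because, given the whole input, $g_\ell(S_\ell)$ is a martingale with values in $[-1,1]$.

By (3), (4), (5) and the Cauchy–Schwarz inequality, the direction $H^\circ$ contributes at most $\beta\sqrt{5k^3/\theta}$. ∎

## Appendix B. Proofs of the Results in Section 3

### B.1 Proof of Theorem 3

**Step 1: construction.** We work backward from $\psi_n=e_1$. Suppose that $\psi_t$ has been built and $\mathbb E[\psi_t\psi_t^\top]\preceq\mathrm{Id}$. Put
$$\chi_t:=\mu_t(x_t)^{-1/2}\,e_{x_t}\otimes\psi_t\in\mathbb R^{qk},$$
so that $\mathbb E[\chi_t\chi_t^\top]\preceq\mathrm{Id}$. For a function $h$ on $\Sigma^n$, define
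$$y_t^h:=\mathbb E[h\psi_t\mid x_{\le t}],\qquad z_t^h:=\mathbb E[h\chi_t\mid x_{<t}],\qquad G_t^h:=\mathbb E[z_t^h(z_t^h)^\top].$$

Draw $x,x'\sim\mu$ with the same first $t-1$ coordinates and independent remaining coordinates. Query their labels $Y$ and $Y'$. The matrix $YY'\chi_t(x)\chi_t(x')^\top$ has mean $G_t^f$, and its expected squared Frobenius norm is at most $(qk)^2$. Average independent copies and project onto the positive semidefinite cone to obtain $\hat G_t$. By Chebyshev's inequality, polynomially many copies give
$$\|\hat G_t-G_t^f\|_F\le\xi:=\frac1{2nk\sqrt q}$$
except with probability $\rho/(n+1)$.

Let $\hat G_t$ have eigenvalues $\nu_1\ge\dots\ge\nu_{qk}\ge0$ and orthonormal eigenvectors $u_i$. Put $\tau_t:=\nu_{k+1}$. Let $C_t$ be the $k\times qk$ matrix with rows $(1-\tau_t/\nu_i)^{1/2}u_i^\top$, where $0/0:=0$. Let $A_t(a)$ be $\mu_t(a)^{-1/2}$ times the $k\times k$ block of $C_t$ indexed by $a$. Then
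$$\psi_{t-1}=A_t\psi_t=C_t\chi_t,\qquad\mathbb E[A_tA_t^\top]=C_tC_t^\top\preceq\mathrm{Id},$$
so the construction continues.

Finally, estimate $y_0^f$ by averaging $Y\psi_0(x)$, whose second moment is at most $k$. Project the estimate onto the unit ball, which contains $y_0^f$. This gives $\varphi_0$ with $\|\varphi_0^\top-y_0^f\|\le1/(2\sqrt k)$, except with probability $\rho/(n+1)$. Assume from now on that all estimates succeed.

**Step 2: a telescoping identity.** Put $B_t:=\mathrm{Id}-C_t^\top C_t$, so that $0\preceq B_t\preceq\mathrm{Id}$. The block of $z_t^h$ indexed by $a$ is $\mu_t(a)^{1/2}y_t^h(x_{<t},a)$, and $y_{t-1}^h=C_tz_t^h$. Therefore
$$\mathbb E[(y_t^h)^\top y_t^{h'}]=\mathbb E[(y_{t-1}^h)^\top y_{t-1}^{h'}]+\mathbb E[(z_t^h)^\top B_tz_t^{h'}].$$
Since $y_n^h=he_1$, summation gives
$$\langle h,h'\rangle=(y_0^h)^\top y_0^{h'}+\sum_t\mathbb E[(z_t^h)^\top B_tz_t^{h'}]. \tag{6}$$
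In particular, $\sum_t\operatorname{tr}(B_tG_t^h)\le\|h\|_2^2$.

**Step 3: the discarded part.** The matrix $B_t^{1/2}\hat G_tB_t^{1/2}$ has eigenvalues $\min(\nu_i,\tau_t)$. Consequently,
$$B_t^{1/2}G_t^fB_t^{1/2}\preceq(\tau_t+\xi)\mathrm{Id},\qquad k\tau_t\le\operatorname{tr}(B_tG_t^f)+\xi\sqrt{qk}.$$
The second inequality and Step 2 give $\sum_t(\tau_t+\xi)\le1/k+2n\xi\sqrt q=2/k$.

Let $g\in\mathcal B_w$. The vector $z_t^g$ depends on $x_{<t}$ only through $S_{t-1}$. Thus $B_t^{1/2}z_t^g$ lies in a fixed subspace of dimension at most $w$. Projecting $B_t^{1/2}z_t^f$ onto this subspace, we obtain
$$|\mathbb E[(z_t^f)^\top B_tz_t^g]|\le\sqrt{w(\tau_t+\xi)}\,\sqrt{\operatorname{tr}(B_tG_t^g)}.$$
By (6) and the Cauchy–Schwarz inequality, $|\langle f,g\rangle-(y_0^f)^\top y_0^g|\le\sqrt{2w/k}$. Since $V(g)=\varphi_0y_0^g$ and $\|y_0^g\|\le1$, the total error is at most $\sqrt{2w/k}+1/(2\sqrt k)\le2\sqrt{w/k}$. ∎

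### B.2 Proof of Proposition 4

Use the norm $\sum_j\|M(j)\|$ on lifted states. By Lemma 11, each linear map in (1) is nonexpansive in this norm. The reward is $1$-Lipschitz, and reachable states have norm at most one.

Divide the state space into cubes of side $\varepsilon/(nw\sqrt k)$, which have diameter $\varepsilon/n$. At each time, apply all $w^{wq}$ actions to the retained states. Retain one resulting state per cube, together with the actions leading to it. By induction, some state retained at time $t$ is within $t\varepsilon/n$ of an optimal trajectory. The best terminal state therefore loses at most $\varepsilon$. Only $(nk/\varepsilon)^{O(wk)}$ cubes meet the unit ball. ∎

## Appendix C. Proofs of the Results in Section 4

### C.1 Proof of Proposition 6

We join the two programs by a path of randomized programs, moving on all intervals at once. We omit the index $\ell$, and write $\hat L$ for the common value of $\hat L^s$ and $\hat L^{s'}$. Note that $\zeta,\eta\le1/4$.

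**Step 1: uniform noise.** Replacing each segment $s$ by $K^s$ changes the expected output at any input by at most $2n\zeta$. Since $\|\tilde f\|_1\le1$, it changes $V$ by at most $2n\zeta$.

**Step 2: smoothing within tags.** For $\theta\in(0,\eta]$, let $K=(1-\theta)K^s+\theta L^s$ and $H=L^s-K^s$. Conditions 1 and 2 of Lemma 15 hold, and condition 3 holds with $\alpha=0$. By Lemma 14(a),
$$\mathbb E[H_{jj'}r_i\mid c]=-\mathbb E[K^s_{jj'}r_i\mid c],$$
so condition 4 holds with $\beta=\sqrt2$. Along this part of the path, $V$ changes by at most
$$\int_0^\eta\sqrt{10k^3/\theta}\;\mathrm d\theta=2\sqrt{10k^3\eta}.$$
Steps 1 and 2 apply equally to $s'$.

**Step 3: exchange.** Move linearly from $(1-\eta)K^s+\eta L^s$ to $(1-\eta)K^{s'}+\eta L^{s'}$, and let $H$ be the second endpoint minus the first. We check the conditions of Lemma 15 along this line.

1. One endpoint has weight at least $1/2$, and $(1-\eta)(1-\zeta)/2\ge1/4$.
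2. Both endpoints dominate $\eta\hat L$, so we may take $\theta=\eta$.
3. We have $\mathbb E[H\mid c]=L^{s'}-L^s$. Both matrices lie between $\hat L$ and $(1+\delta)\hat L$, so we may take $\alpha=\delta$.
4. The sum in condition 4 equals $(1-\eta)^2\|Z^{s'}_{ij}-Z^s_{ij}\|^2\le\delta^2$, so we may take $\beta=\delta$.

Adding the three steps, the difference of the two values is at most
$$4n\zeta+4\sqrt{10k^3\eta}+\frac{\delta\Gamma}\eta+\delta\sqrt{\frac{5k^3}\eta}.$$
By (2), each term is at most $\varepsilon_1/4$. ∎

### C.2 Proof of Theorem 7

**Step 1: accuracy.** Every program is a concatenation of members of the initial lists. Start from a maximizer of $V$. In each round, the current program is a concatenation of candidates. Replace each candidate by the retained segment with the same signature. By Proposition 6, this loses at most $\varepsilon_1$.

After $\Lambda$ rounds a single interval remains, so the output $\hat g$ satisfies $V(\hat g)\ge\max_{\mathcal B_w}V-\varepsilon$. On the event of Theorem 3, $|\langle f,g\rangle-V(g)|\le\varepsilon/2$ throughout $\mathcal B_w$. Hence
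$$\langle f,\hat g\rangle\ge\max_{g\in\mathcal B_w}\langle f,g\rangle-2\varepsilon,$$
which is (OP).

**Step 2: list sizes.** We have $1/\delta=O(k^3\Gamma\Lambda^3/\varepsilon^3)\le(k\log n)^{O(w)}$. A signature has at most $w^{k+2}(1+k^2)$ entries. The entries of $L^s$ lie in $[\zeta/w,1]$, so an entry of $\hat L^s$ takes $O(\delta^{-1}\log(w/\zeta))$ values. By Lemma 14(a), a rounded coordinate of $Z^s_{ij}$ takes $O(\sqrt d/\delta)$ values.

Since $\log n\ge2$, there are at most $(\log n)^{w^{O(k)}}$ signatures. The initial lists have $w^{wq}$ members. Thus every candidate set has at most $(\log n)^{qw^{O(k)}}$ members.

**Step 3: running time.** Only the first line of the algorithm makes queries. All later expectations are determined by $\mathbb E[A_IA_I^\top]$ and by quantities $\mathbb P(E)$ and $\mathbb E[\mathbf 1_EA_I]$, where $E$ prescribes the end states of at most $k+1$ segments from given start states. The first is computed by a backward pass over $I$. The others are computed by recursion (1) on the product state space $[w]^{k+1}$, with $A_t=1$ for the probabilities. Each pass costs $|I|\,q\,w^{O(k)}$.

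The basis $b_1,\dots,b_k$ is found by comparing at most $(wk|\mathcal C_I|)^k$ determinants. In each round the interval lengths sum to $n$. The total is therefore $n(\log n)^\kappa$ with $\kappa=qw^{O(k)}$. Finally, $\log n=\kappa\log n^{1/\kappa}\le\kappa n^{1/\kappa}$, which gives the last claim. ∎

### C.3 Proof of Proposition 8

Orient the edges of the given graph and name them by distinct strings in $\{0,1\}^b$, with $b\ge1$ minimal. Let $w=2^a$ be the least power of two that is at least $3\cdot2^b+2$ and at least the number of vertices. Write an input as
$$(u,z,\sigma,e)\in\{0,1\}^{a+1}\times\{0,1\}^a\times\{0,1\}\times\{0,1\}^b.$$
Call $w-3$ values of $u$ *anchors*, and give them distinct names $z_u\in\{0,1\}^a$. Identify the vertices with other values of $u$. Define $f$ as follows.

- If $\sigma=0$ and $u$ is an anchor, then $f=1$ when $z=z_u$ and $f=-1$ otherwise.
- If $\sigma=0$ and $u$ is a vertex, then $f=-1$.
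- If $\sigma=1$, then $f=1$ when $u$ is the head of $e$ and $f=-1$ when $u$ is its tail.
- In all other cases, $f=0$.

Suppose that a program in $\mathcal B_w$ agrees with $f$ wherever $f\ne0$. After it reads $u$, distinct anchors occupy distinct states, and no vertex shares a state with an anchor. Adjacent vertices also occupy distinct states. The remaining three states therefore give a proper coloring.

Conversely, a $3$-coloring gives such a program. It stores the first $a$ bits of $u$, and then the anchor or the color. While reading $z$, it stores the color, the unread part of the anchor's name, or a mismatch flag. This takes at most $w/2+4\le w$ states. From $\sigma$ onward, it stores either the answer or a color with a prefix of $e$, which takes at most $3\cdot2^b+2$ states. For $\sigma=1$, it accepts when the head of $e$ has the stored color.

Each disagreement on the support of $f$ adds $2^{-n}$ to the error, and $2^n$ is polynomial in the size of the graph. Solving (OP) with $\varepsilon=2^{-n-1}$ and checking the output therefore decides $3$-colorability. ∎

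## Appendix D. Proofs of the Results in Section 5

### D.1 Proof of Theorem 9

Let $\gamma=\varepsilon/6$ and $k=\lceil4w/\gamma^2\rceil$, so that both errors in Theorem 3 are at most $\gamma$. We maintain a function $F:\Sigma^n\to[-1,1]$, initially zero. In each round, apply Theorem 3 to $f':=(f-F)/2$, using the labels $(Y-F(x))/2$. Then proceed as follows.

- If $\|\varphi_0\|\ge2\gamma$, put $\Delta:=\varphi_0\psi_0/\|\varphi_0\|$.
- Otherwise, estimate $\langle f',-\mathrm{sgn}F\rangle$ to within $\gamma$. If the estimate is at least $2\gamma$, put $\Delta:=-\mathrm{sgn}F$.
- If neither case applies, stop and output $h:=\mathrm{sgn}F$.

In the first two cases, $\|\Delta\|_2\le1$ and $\langle f',\Delta\rangle\ge\gamma$. Replace $F$ by $F+2\gamma\Delta$, clipped to $[-1,1]$. This decreases $\|f-F\|_2^2$ by at least $8\gamma^2-4\gamma^2=4\gamma^2$, so there are at most $1/(4\gamma^2)$ updates. Abort if this number is exceeded, and choose the failure probabilities to sum to at most $1/10$. The function $F$ is evaluated by replaying the updates.

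At termination, $\langle f',-h\rangle\le3\gamma$. Also, $\langle f',g\rangle\le\|\varphi_0\|+\gamma\le3\gamma$ for every $g\in\mathcal B_w$. Hence
$$\langle f,h\rangle\ge\|F\|_1-6\gamma\ge\langle F,g\rangle-6\gamma\ge\langle f,g\rangle-12\gamma,$$
that is, $\mathrm{err}(h)\le\mathrm{err}(g)+\varepsilon$. ∎

### D.2 Proof of Corollary 10

We use the rounding argument of Meka and Zuckerman (2013). For a halfspace, let
$$\pi_t(y):=\mathbb P\Big(y+\sum_{i>t}a_i(x_i)\ge0\Big).$$
Fix an integer $N$. Track the running sum, starting from $a_0$. After step $t$, replace its value $y$ by a fixed representative $y'$ with $\lfloor N\pi_t(y')\rfloor=\lfloor N\pi_t(y)\rfloor$. This defines a program of width $N+1$.

The continuations that the halfspace accepts from $y$ and from $y'$ form nested sets, so these sets differ in probability at most $1/N$. Introducing the replacements one at a time, from left to right, shows that the program disagrees with the halfspace with probability at most $n/N$.

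Run $R$ such programs in parallel, with $N=\lceil2Rn/\varepsilon\rceil$. Every member of $\mathcal H_R$ is then within $\varepsilon/2$ of a program of width $(N+1)^R$. Theorem 9, with accuracy $\varepsilon/2$, gives the first claim.

For Gaussian inputs, divide each coordinate axis into $q=\lceil2Rn/\varepsilon\rceil$ intervals of equal probability, and use the intervals as letters. Answer a query at a word by querying a Gaussian point conditioned on the corresponding box. A hypothesis on words then has the same error in the discrete and Gaussian problems.

For the analysis, draw independently a representative of each interval of each axis from its conditional law. Replace the coordinates of a Gaussian input by their representatives, one at a time. Given the other coordinates, a replacement can change the value of a halfspace only if the coordinate lies in the interval containing the threshold. This has probability at most $1/q$.

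Thus, for each function of $R$ halfspaces, some choice of representatives changes its value with probability at most $Rn/q\le\varepsilon/2$. The resulting function belongs to $\mathcal H_R$ on words. The first claim, with accuracy $\varepsilon/2$, completes the proof. ∎
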